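\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ot}{\otimes}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\EC}{\mathcal{E}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\IC}{\mathcal{I}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\PC}{\mathcal{P}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\YC}{\mathcal{Y}}
\newcommand{\Qone}{\QC^{(1)}}
\newcommand{\Qtwo}{\QC_{\leftrightarrow}}
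\newcommand{\Qsep}{\QC_{\mathrm{SEP}}}
\newcommand{\Qppt}{\QC_{\mathrm{PPT}}}
\newcommand{\fid}{\mathrm{Fid}}
\newcommand{\jB}{\mathbf{j}}
\newcommand{\xB}{\mathbf{x}}
\newcommand{\yB}{\mathbf{y}}

\title{Assisted quantum capacities of the platypus channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The platypus channels of Leditzky, Leung, Siddhu, Smith and Smolin are indexed by a probability vector $\lambda_1\ge\lambda_2\ge\dots$. Their quantum capacity lies between the channel coherent information and the transposition bound $\log(1+\sqrt{\lambda_1})$. For every platypus channel we determine the quantum capacities assisted by adaptive separable operations and by adaptive PPT operations. Both equal a rate $R(\lambda)$ given by a water-filling equation, and both obey an exponential strong converse. This rate equals the coherent information if and only if $\lambda_2/\lambda_1+(\lambda_2/\lambda_1)^{\lambda_1}\le1$. Under this gap condition, which for the qutrit channel $\NC_s$ reads $s\le s_0\approx0.304$, even unlimited two-way classical communication cannot raise the quantum capacity above the single-letter coherent information. Without the gap condition we determine the two-way capacity up to a factor of two. For the channels $\MC_d$, where $\lambda$ is uniform, the two-way capacity exceeds the coherent information for all $d\ge3$ and has order $d^{-1/2}$, while the coherent information is $O(d^{-1}\log d)$.
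\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

The rate at which a noisy channel carries quantum information depends on what else the sender and receiver may do. With no assistance, the best rate is the quantum capacity $\QC$, which is at least the channel coherent information $\Qone$. If local operations and two-way classical communication (LOCC) are free between channel uses, it is the two-way capacity $\Qtwo$. Enlarging LOCC to separable operations, and then to operations that preserve positivity of the partial transpose (PPT), gives two more capacities:
\begin{align}
\Qone\le\QC\le\Qtwo\le\Qsep\le\Qppt .\label{eq:chain}
\end{align}
The assisted capacities are hard to evaluate because each input can depend on everything that happened before. Additivity of the coherent information, which closes the first inequality in \eqref{eq:chain}, gives no upper bound on them. The standard examples with known two-way capacity are the erasure, dephasing and pure-loss channels \cite{BDS,PLOB}. For these, entanglement can be generated at the same rate as secret key.

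The platypus channels behave differently. Leditzky, Leung, Siddhu, Smith and Smolin \cite{LLSSS} studied a qutrit family $\NC_s$, which goes back to \cite{WD,Siddhu}, a $d$-dimensional family $\MC_d$, and a common generalization $\OC$ indexed by a probability vector $\lambda$. They computed $\Qone$ and proved
\begin{align}
\QC(\NC_s)\le\log\big(1+\sqrt{1-s}\big),\qquad \QC(\MC_d)\le\log\Big(1+\frac1{\sqrt{d-1}}\Big),\label{eq:old}
\end{align}
although both channels have private capacity $1$. The first bound had been announced in \cite{WXD}. Wu, Zhao and Ma \cite{WZM} extended these results to $\OC$, where the bound is $\log(1+\sqrt{\lambda_1})$. All of them are instances of the transposition bound \cite{HW}, which also holds with two-way assistance \cite{MRW}. Its refinement in \cite{FF} was evaluated numerically for $\NC_s$ in \cite{LLSSS}.

Leditzky et al.\ also showed that $\QC(\OC)=\Qone(\OC)$ would follow from their spin alignment conjecture. That conjecture has been proved for classical states and for integer R\'enyi orders at least two \cite{AK}, for two sites \cite{Alhejji}, and for three sites \cite{Mitra}. Its majorization form is false \cite{SC}. The conjecture concerns unassisted codes, and a proof of it would leave the last three quantities in \eqref{eq:chain} undetermined. These three quantities are the subject of this paper.

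\subsection{Main results}

Let $\lambda_1\ge\lambda_2\ge\dots$, and write $x_+=\max\{x,0\}$. There is a unique level $\theta\in(0,\lambda_1)$ with
\begin{align}
\sum_{j:\,\lambda_j>\theta}\lambda_j\log\frac{\lambda_j}{\theta}
=\log\Big(1+\frac{\theta}{\sum_j(\lambda_j-\theta)_+}\Big).\label{eq:water}
\end{align}
Call the common value $R(\lambda)$. We prove that for every platypus channel
\begin{align}
\Qsep(\OC)=\Qppt(\OC)=R(\lambda),\label{eq:main}
\end{align}
and that the fidelity decays exponentially at every higher rate (Theorem~\ref{thm:main}). The rate $R(\lambda)$ is strictly below $\log(1+\sqrt{\lambda_1})$ unless all nonzero $\lambda_j$ are equal. By \eqref{eq:main}, no converse valid for separable operations can improve on it.

The whole chain \eqref{eq:chain} collapses if and only if $\lambda$ satisfies the \emph{gap condition}
\begin{align}
\frac{\lambda_2}{\lambda_1}+\Big(\frac{\lambda_2}{\lambda_1}\Big)^{\lambda_1}\le1\label{eq:gap}
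\end{align}
(Theorem~\ref{thm:collapse}). For $\NC_s$ this means $s\le s_0\approx0.304$. In this range the two-way capacity is exactly $\Qone$. Thus the capacity formula that \cite{LLSSS} obtained conditionally for unassisted codes holds here, with no conjecture, for all adaptive two-way protocols.

When \eqref{eq:gap} fails we do not find $\Qtwo$ exactly. We show that $R(\lambda)/2\le\Qtwo(\OC)\le R(\lambda)$ always (Theorem~\ref{thm:two}). We also show that the equality $\Qtwo=\Qone$ does not extend to all platypus channels. It fails for every $\MC_d$ with $d\ge3$, including $\NC_{1/2}$, and by a factor that diverges with $d$ (Corollary~\ref{cor:Md}).

The converse applies the transposition bound to a filtered version of the channel, and then removes the filters by complex interpolation of the whole protocol. It holds for arbitrary finite-dimensional channels (Theorem~\ref{thm:filter}). Complex interpolation is an established tool for R\'enyi-type inequalities; see for instance \cite{Beigi}. The closest exact results that we know of are Pirandola's evaluation of the separable and PPT-assisted capacities of amplitude damping \cite{Pirandola}, and the PPT-assisted capacities of certain Gaussian and Pauli channels found by Barber and Pirandola \cite{BP1,BP2}. Lami \cite{Lami} gives other recent converses for PPT distillation of states. Our proofs do not use these results.

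\subsection{Structure of the paper}

Section~\ref{sec:prelim} defines the assisted capacities. Section~\ref{sec:def} introduces the channels and the rate $R(\lambda)$, and Section~\ref{sec:CI} compares this rate with the coherent information. The converse is proved in Section~\ref{sec:bounds}, and the matching separable protocol is constructed in Section~\ref{sec:sep}. Section~\ref{sec:twoway} treats the two-way capacity. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} collect consequences and open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Quantum channels}

All spaces are finite-dimensional, $\log$ has base $2$, and $[\psi]=\ket\psi\bra\psi$ for any vector, normalized or not. A channel $\BC$ is written as $\BC(X)=\Tr_c(VXV^\dagger)$ with an isometry $V\colon\HC_a\to\HC_b\ot\HC_c$. Its complement is $\BC^c(X)=\Tr_b(VXV^\dagger)$, and its adjoint $\BC^\dagger$ is unital. The channel coherent information is
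\[
\Qone(\BC)=\max_\rho\big[S(\BC(\rho))-S(\BC^c(\rho))\big],
\]
where $S$ is the von Neumann entropy. It is achievable without assistance \cite{Devetak}.

We write $\IC$ for the identity map, $\TC$ for transposition, and $\TC_B$ for partial transposition of a system $B$. A linear map $\Psi$ has Choi operator $J^\Psi=\sum_{i,j}\ket i\bra j\ot\Psi(\ket i\bra j)$. Its diamond norm $\|\Psi\|_\diamond$ is the least constant with $\|(\IC\ot\Psi)(X)\|_1\le\|\Psi\|_\diamond\|X\|_1$ for all reference systems and all $X$. The following is a special case of the semidefinite program for this norm.

\begin{proposition}[Watrous \cite{Watrous}]\label{prop:sdp}
If $J^\Psi$ is Hermitian and $-Y\le J^\Psi\le Y$, then $\|\Psi\|_\diamond\le\|\Tr_bY\|_\infty$.
\end{proposition}

\subsection{Assisted quantum capacities}

Let $\Lambda$ be a channel from $AB$ to $A'B'$, where Alice holds $A,A'$ and Bob holds $B,B'$. It is \emph{separable} if it has Kraus operators of product form. It is \emph{PPT} if $\TC_{B'}\circ\Lambda\circ\TC_B$ is also a channel \cite{Rains}. Every LOCC operation is separable, and every separable operation is PPT.

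Fix one of these three classes. An \emph{$(n,K)$ protocol} for $\BC$ consists of operations $\Lambda_0,\dots,\Lambda_n$ from the class. The operation $\Lambda_0$ has trivial input. Between consecutive operations Alice sends one of her registers to Bob through $\BC$. The memories may have any finite size. The output $\sigma$ of $\Lambda_n$ is a state on $\mathbb C^K\ot\mathbb C^K$, and the fidelity of the protocol is
\[
\fid=\bra{\Phi_K}\sigma\ket{\Phi_K},\qquad \ket{\Phi_K}=K^{-1/2}\sum_{l=1}^K\ket{ll}.
\]
The capacities $\Qtwo$, $\Qsep$ and $\Qppt$ are the suprema of $\liminf_n\frac1n\log K$ over sequences of protocols from the respective class with $\fid\to1$. By teleportation, these are also rates for sending qubits.

We call $R$ an \emph{exponential strong converse rate} for a class if for each $R'>R$ there is $\gamma>0$ such that every $(n,K)$ protocol from the class with $K\ge2^{nR'}$ has $\fid\le2^{-\gamma n}$.

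\section{Definition of the channels and the rate}\label{sec:def}

\subsection{The channels $\OC$, $\NC_s$ and $\MC_d$}

Let $k=d-1\ge2$, and let $\lambda_1\ge\dots\ge\lambda_k\ge0$ sum to $1$. The spaces $\HC_a$ and $\HC_b$ have basis $\ket0,\dots,\ket k$, and $\HC_c$ has basis $\ket1,\dots,\ket k$. The index $j$ ranges over $1,\dots,k$ from now on. The platypus channel $\OC=\OC_\lambda$ has the isometry
\[
V\ket0=\sum_j\sqrt{\lambda_j}\,\ket j_b\ket j_c,\qquad V\ket j=\ket0_b\ket j_c ,
\]
and hence the Kraus operators
\begin{align}
O_j=\sqrt{\lambda_j}\,\ket j\bra0+\ket0\bra j .\label{eq:kraus}
\end{align}
This is the channel of \cite[Sec.~3.3]{LLSSS} with its bases relabeled; the $\lambda_j$ are the numbers $|\mu_j|^2$ used there. The channel $\NC_s$, $0\le s\le1/2$, has $\lambda=(1-s,s)$. The channel $\MC_d$ has $\lambda_j=1/k$ for all $j$.

All our achievability proofs start in the same way. Alice prepares $\sqrt\pi\ket{00}+\sum_j\sqrt{\alpha_j}\ket{jj}$ with $\pi,\alpha_j\ge0$ and sends the second half through $\OC$. By \eqref{eq:kraus}, she and Bob then share
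\begin{align}
\rho=\sum_j[\phi_j],\qquad \ket{\phi_j}=\sqrt{\alpha_j}\ket{j0}+\sqrt{\beta_j}\ket{0j},\qquad\beta_j=\pi\lambda_j ,\label{eq:probe}
\end{align}
which has trace $\pi+\sum_j\alpha_j$.

\subsection{The water-filling rate}

As $\theta$ runs through $(0,\lambda_1)$, the left side of \eqref{eq:water} decreases continuously and strictly from $\infty$ to $0$. The right side increases continuously and strictly from $0$ to $\infty$. So \eqref{eq:water} has exactly one solution, which we denote by $\theta$, and $R=R(\lambda)>0$. Put
\[
\tau=\sum_j(\lambda_j-\theta)_+,\qquad r=2^{-R},\qquad g_j=\frac{\theta}{\max\{\theta,\lambda_j\}}\in(0,1].
\]
Since $\lambda_jg_j=\min\{\lambda_j,\theta\}$, these definitions give
\begin{align}
R=-\sum_j\lambda_j\log g_j,\qquad r=\frac{\tau}{\tau+\theta},\qquad \sum_j\lambda_jg_j=1-\tau,\qquad\lambda_jg_j\le\theta .\label{eq:ids}
\end{align}

\begin{lemma}\label{lem:water}
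We have $\tau\le1-r$. Moreover $R(\lambda)\le\log(1+\sqrt{\lambda_1})$, with equality if and only if all nonzero $\lambda_j$ are equal.
\end{lemma}

\begin{proof}
The weighted arithmetic-geometric mean inequality gives $r=\prod_jg_j^{\lambda_j}\le\sum_j\lambda_jg_j=1-\tau$. It also gives
\[
1+\frac\theta\tau=\prod_jg_j^{-\lambda_j}\le\sum_j\frac{\lambda_j}{g_j}
=1+\frac1\theta\sum_j\lambda_j(\lambda_j-\theta)_+\le1+\lambda_1\frac\tau\theta .
\]
Hence $\theta/\tau\le\sqrt{\lambda_1}$, which is the bound on $R$. Equality forces $g_j=g_1<1$, and so $\lambda_j=\lambda_1$, whenever $\lambda_j>0$. Conversely, if all nonzero $\lambda_j$ are equal, then both inequalities in the display are equalities.
\end{proof}

\section{Channel coherent information}\label{sec:CI}

Let $h$ be the binary entropy. For $x,y\ge0$ define
\begin{align}
f(x,y)=(x+y)\,h\Big(\frac{x}{x+y}\Big)=\inf_{0<t<1}\big[-x\log t-y\log(1-t)\big],\label{eq:f}
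\end{align}
with $f(0,0)=0$. This function is homogeneous of degree one. For $x,y>0$ the infimum is attained at $t=x/(x+y)$.

The function $t\mapsto t-(1-t)^{\lambda_1}$ is strictly increasing on $[0,1]$ and has one zero $q\in(0,1)$:
\begin{align}
q=(1-q)^{\lambda_1}.\label{eq:q}
\end{align}
The gap condition \eqref{eq:gap} says that this function is nonnegative at $t=1-\lambda_2/\lambda_1$. It is therefore equivalent to
\begin{align}
\lambda_2\le(1-q)\lambda_1.\label{eq:gap2}
\end{align}

Leditzky et al.\ proved, with no appeal to spin alignment, that the maximum defining $\Qone(\OC)$ is attained at an input $(1-u)[0]+u[1]$ with $0\le u\le1$ \cite[Sec.~4.1]{LLSSS}. At such an input the entropy difference is $f(u,(1-u)\lambda_1)$. Taking $t=q$ in \eqref{eq:f} bounds this by $-\log q$, with equality when $u/(u+(1-u)\lambda_1)=q$. Their result can thus be written as
\begin{align}
\Qone(\OC)=\max_{0\le u\le1}f\big(u,(1-u)\lambda_1\big)=-\log q .\label{eq:Q1}
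\end{align}

\begin{proposition}\label{prop:threshold}
We have $R(\lambda)\ge\Qone(\OC)$, and the following are equivalent: {\rm(i)} $R(\lambda)=\Qone(\OC)$; {\rm(ii)} $\lambda_2\le\theta$; {\rm(iii)} the gap condition \eqref{eq:gap}.
\end{proposition}

\begin{proof}
Let $\tau'=\sum_{j\ge2}(\lambda_j-\theta)_+$, so that $\tau+\theta=\lambda_1+\tau'$ and $1-r=\theta/(\lambda_1+\tau')$. Using $\ln(1+x)\le x$, and then $\lambda_j-\theta\le\lambda_j\ln(\lambda_j/\theta)$ for $\lambda_j>\theta$, we get
\[
-\lambda_1\ln(1-r)=\lambda_1\ln\frac{\lambda_1}\theta+\lambda_1\ln\Big(1+\frac{\tau'}{\lambda_1}\Big)
\le\lambda_1\ln\frac{\lambda_1}\theta+\tau'\le-\ln r .
\]
Equality holds throughout exactly when $\tau'=0$. Thus $r\le(1-r)^{\lambda_1}$, that is $r\le q$, with equality exactly when $\lambda_2\le\theta$. This proves the inequality and the equivalence of (i) and (ii).

If (ii) holds, then $\theta=(1-r)\lambda_1=(1-q)\lambda_1$, which gives \eqref{eq:gap2}. Conversely, assume \eqref{eq:gap2}. At the level $(1-q)\lambda_1$ the two sides of \eqref{eq:water} are $-\lambda_1\log(1-q)$ and $-\log q$. They agree by \eqref{eq:q}, so $\theta=(1-q)\lambda_1\ge\lambda_2$.
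\end{proof}

\section{Quantum capacity bounds}\label{sec:bounds}

\subsection{A filtered transposition bound}

For a channel $\BC$ and positive definite operators $F$ on $\HC_a$ and $G$ on $\HC_b$, define the completely positive map
\[
\BC_{F,G}(X)=G^{1/2}\,\BC\big(F^{1/2}XF^{1/2}\big)\,G^{1/2}.
\]
The next theorem lets us apply the transposition bound to $\BC_{F,G}$ in place of $\BC$. The price is the largest expected value of $-\log F$ at the input plus $-\log G$ at the output. Scalar filters recover the usual bound $\log\|\TC\circ\BC\|_\diamond$.

\begin{theorem}\label{thm:filter}
Let $\BC$ be any channel. Suppose that $F,G>0$ and $C\in\mathbb R$ satisfy
\begin{align}
\|\TC\circ\BC_{F,G}\|_\diamond\le1,\qquad-\log F-\BC^\dagger(\log G)\le C\,I .\label{eq:cert}
\end{align}
Then $C$ is an exponential strong converse rate for PPT-assisted protocols. In particular $\Qppt(\BC)\le C$.
\end{theorem}

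\begin{proof}
Fix a PPT-assisted $(n,K)$ protocol and $\epsilon>0$. We first show that
\begin{align}
\fid^{\,1+\epsilon}\le K^{-\epsilon}Z(\epsilon)^n,\qquad
Z(\epsilon)=\big\|F^{-\epsilon/2}\BC^\dagger(G^{-\epsilon})F^{-\epsilon/2}\big\|_\infty .\label{eq:oneshot}
\end{align}
Purify the output of $\Lambda_0$ to a unit vector $\ket{\Omega}$, and dilate $\Lambda_1,\dots,\Lambda_n$ to isometries $U_1,\dots,U_n$. For $z\in\mathbb C$ set
\[
V_z=(G^{z/2}\ot I_c)\,V F^{z/2},\qquad
\ket{\Omega(z)}=U_nV_z\cdots U_2V_zU_1V_z\ket\Omega,\qquad
\ket{\chi(z)}=([\Phi_K]\ot I)\ket{\Omega(z)} .
\]
Each $V_z$ acts on the register sent in the corresponding round, and identities on the other registers are omitted. The function $\chi$ is entire, and $\|\chi(0)\|^2=\fid$. Imaginary powers of $F$ and $G$ are unitary, so $\|V_z\|_\infty$ depends only on $\operatorname{Re}z$. Hence $\chi$ is bounded on the strip $-\epsilon\le\operatorname{Re}z\le1$.

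On the line $\operatorname{Re}z=-\epsilon$ we have $\|V_z\|_\infty^2=\|V_{-\epsilon}^\dagger V_{-\epsilon}\|_\infty=Z(\epsilon)$. Therefore $\|\chi(z)\|^2\le Z(\epsilon)^n$ there.

Now let $z=1+it$ with $t$ real. Let $\sigma_z$ be the operator obtained from $[\Omega(z)]$ by tracing out the purifying system and all environments. It is the output of the original protocol when each use of $\BC$ is replaced by Alice's unitary $F^{it/2}$, then $\BC_{F,G}$, then Bob's unitary $G^{it/2}$. As in the proof of the transposition bound \cite{HW,MRW}, we follow the trace norm of the partial transpose on all of Bob's registers. It equals $1$ after $\Lambda_0$. Local unitaries preserve it. A PPT operation $\Lambda$ cannot increase it, because $\TC_{B'}\circ\Lambda\circ\TC_B$ is a channel. A use of $\BC_{F,G}$ cannot increase it either, by \eqref{eq:cert} and the identity
\[
\TC_{bB}\circ(\BC_{F,G}\ot\IC)=\big((\TC\circ\BC_{F,G})\ot\IC\big)\circ\TC_B .
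\]
Thus $\|\TC_B(\sigma_z)\|_1\le1$. The operator $\TC_B([\Phi_K])$ is $1/K$ times the swap, so
\[
\|\chi(z)\|^2=\Tr\big([\Phi_K]\sigma_z\big)=\Tr\big(\TC_B([\Phi_K])\,\TC_B(\sigma_z)\big)\le1/K .
\]

We may assume $\fid>0$. Apply Hadamard's three-lines theorem to the scalar function $\langle\chi(0)|\chi(z)\rangle/\|\chi(0)\|$. Since $0=\frac1{1+\epsilon}(-\epsilon)+\frac\epsilon{1+\epsilon}\cdot1$, it gives
$\fid\le Z(\epsilon)^{n/(1+\epsilon)}K^{-\epsilon/(1+\epsilon)}$, which is \eqref{eq:oneshot}.

Finally, $\BC^\dagger$ is unital, so the positive operator in \eqref{eq:oneshot} has the expansion
\[
F^{-\epsilon/2}\BC^\dagger(G^{-\epsilon})F^{-\epsilon/2}
=I-\epsilon\big(\ln F+\BC^\dagger(\ln G)\big)+O(\epsilon^2).
\]
By \eqref{eq:cert}, $\log Z(\epsilon)\le\epsilon C+O(\epsilon^2)$. Given $R'>C$, the number $\gamma=(\epsilon R'-\log Z(\epsilon))/(1+\epsilon)$ is therefore positive for small $\epsilon$. It does not depend on $n$ or on the protocol, and \eqref{eq:oneshot} gives $\fid\le2^{-\gamma n}$ whenever $K\ge2^{nR'}$.
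\end{proof}

\subsection{Upper bound on $\Qppt(\OC)$}

The output filter that we use cuts the weights $\lambda_j$ down to the level $\theta$.

\begin{proposition}\label{prop:upper}
For $\BC=\OC$, the operators $F=[0]+r\sum_j[j]$ and $G=[0]+\sum_jg_j[j]$ satisfy \eqref{eq:cert} with $C=R(\lambda)$.
\end{proposition}

\begin{proof}
By \eqref{eq:kraus} and \eqref{eq:ids}, $-\OC^\dagger(\log G)=-\sum_j\lambda_j\log g_j\,[0]=R\,[0]$. Also $-\log F=R\sum_j[j]$. So the second condition holds with equality.

The map $\OC_{F,G}$ has Kraus operators $\sqrt{\lambda_jg_j}\ket j\bra0+\sqrt r\ket0\bra j$. With $\ket\xi=\sum_j\sqrt{\lambda_jg_j}\ket{jj}$, the Choi operator of $\TC\circ\OC_{F,G}$ is
\[
J=D+\sqrt r\big(\ket{00}\bra\xi+\ket\xi\bra{00}\big),\qquad D=\sum_j\big(\lambda_jg_j[0j]+r[j0]\big)\ge0 .
\]
Take $Y=D+\tau[00]+(r/\tau)[\xi]$, and let $\ket{\zeta_\pm}=\sqrt\tau\ket{00}\pm\sqrt{r/\tau}\ket\xi$. Then
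\[
Y-J=[\zeta_-]\ge0,\qquad Y+J=2D+[\zeta_+]\ge0 .
\]
Moreover,
\[
\Tr_bY=\Big(\tau+\sum_j\lambda_jg_j\Big)[0]+\sum_jr\Big(1+\frac{\lambda_jg_j}\tau\Big)[j].
\]
By \eqref{eq:ids} the first coefficient is $1$, and the others are at most $r(1+\theta/\tau)=1$. Proposition~\ref{prop:sdp} gives $\|\TC\circ\OC_{F,G}\|_\diamond\le1$.
\end{proof}

\section{Separable and PPT-assisted capacities}\label{sec:sep}

We now attain the upper bound. Each vector $\phi_j$ in \eqref{eq:probe} is a superposition of two basis states, in which the label $j$ is held by Alice or by Bob. For each string of labels, the protocol selects $K$ ways of dividing the string between the two parties. It maps the $l$-th of them to $\ket{ll}$. The $K$ choices must be correlated in such a way that the resulting product operators fit into one trace-preserving map.

\subsection{A single-letter coupling}

In this section we use the state \eqref{eq:probe} with
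\[
\pi=\Big(1+\frac\tau{1-r}\Big)^{-1},\qquad w_j=\pi(\lambda_j-\theta)_+,\qquad\alpha_j=\frac{w_j}{1-r}.
\]
Then $\sum_jw_j=\pi\tau$ and $\pi+\sum_j\alpha_j=1$. We also set
\[
\alpha_0=\beta_0=1,\qquad u_0=1,\quad u_j=\frac r{\pi\tau},\qquad v_0=\pi\tau,\quad v_j=g_j .
\]

\begin{lemma}\label{lem:coupling}
For every $K$ there are random variables $L\in\{1,\dots,k\}$ and $(X_l,Y_l)\in\{(L,0),(0,L)\}$, $1\le l\le K$, with the following properties.
\begin{enumerate}
\item[\rm(a)] Each pair $(X_l,Y_l)$ equals $(j,0)$ with probability $\alpha_j$ and $(0,j)$ with probability $\beta_j$. In particular $\Pr[X_l=x,Y_l=y]\le\alpha_x\beta_y$ for all $x,y\in\{0,\dots,k\}$.
\item[\rm(b)] For $l\ne m$ and all $x,y$, we have $\Pr[X_l=x,Y_m=y]\le\alpha_x\beta_y\,u_xv_y$.
\item[\rm(c)] $\Ex\log u_{X_l}+\Ex\log v_{Y_l}=-R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=j$ with probability $\alpha_j+\beta_j$. Let $\nu_j$ be the distribution on $\{(j,0),(0,j)\}$ with weights proportional to $\alpha_j$ and $\beta_j$. Put $\eta_j=0$ if $\lambda_j\le\theta$. Otherwise put
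\[
\eta_j=\frac{w_j}{\alpha_j}+\frac{w_j}{\beta_j}=\frac\theta{\tau+\theta}+1-\frac\theta{\lambda_j},
\]
which lies in $[0,1]$ because $\lambda_j\le\tau+\theta$. Given $L=j$, with probability $\eta_j$ draw the $K$ pairs independently from $\nu_j$. With the remaining probability, draw one pair from $\nu_j$ and use it for all $l$. Then (a) holds.

For $l\ne m$, the probability that the $l$-th pair is $(j,0)$ and the $m$-th is $(0,j)$ equals $w_j$. Indeed, it is $\eta_j\alpha_j\beta_j/(\alpha_j+\beta_j)$ if $\lambda_j>\theta$, and $0$ otherwise. So the only possibly nonzero values of $p(x,y)=\Pr[X_l=x,Y_m=y]$ are
\[
p(j,0)=\alpha_j-w_j=r\alpha_j,\qquad p(0,j)=\beta_j-w_j=g_j\beta_j,\qquad p(0,0)=\pi\tau,\qquad p(j,j)=w_j .
\]
The first three equal $\alpha_x\beta_yu_xv_y$ by the definition of $u$ and $v$. The last vanishes if $\lambda_j\le\theta$. If $\lambda_j>\theta$, then $\beta_jv_j=\pi\theta$, and
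$\alpha_j\beta_ju_jv_j=\alpha_jr\theta/\tau=\alpha_j(1-r)=w_j$. This proves (b).

By (a) and \eqref{eq:ids}, the expression in (c) is
$\sum_j\alpha_j\log r+\sum_j\beta_j\log g_j=-(1-\pi)R-\pi R=-R$.
\end{proof}

\subsection{Capacities of $\OC$}

\begin{theorem}\label{thm:main}
For every platypus channel,
\[
\Qsep(\OC)=\Qppt(\OC)=R(\lambda),
\]
and $R(\lambda)$ is an exponential strong converse rate for both classes of protocols.
\end{theorem}

\begin{proof}
The converse is Theorem~\ref{thm:filter} together with Proposition~\ref{prop:upper}. For achievability, fix $0<\delta<R/3$ and let $K=\lfloor2^{n(R-3\delta)}\rfloor$. Alice and Bob use the channel $n$ times to share $\rho^{\ot n}$. We construct one separable operation that turns this state into $\Phi_K$ with fidelity tending to $1$.

Take $n$ independent copies of the variables in Lemma~\ref{lem:coupling}. An outcome $\omega$, of probability $P(\omega)$, consists of a label string $\jB$ and strings $\xB_l,\yB_l\in\{0,\dots,k\}^n$ for $1\le l\le K$. A string used as a subscript denotes a product over its letters, as in $\alpha_\xB=\prod_i\alpha_{x_i}$. Define
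\begin{align*}
\XC&=\big\{\xB:\ \alpha_\xB>0,\ \log u_\xB\le n(\Ex\log u_{X_1}+\delta)\big\},\\
\YC&=\big\{\yB:\ \beta_\yB>0,\ \log v_\yB\le n(\Ex\log v_{Y_1}+\delta)\big\}.
\end{align*}
The law of $(X_1,Y_1)$ does not depend on $K$. So by the law of large numbers, the probability $p_n$ that $(\xB_l,\yB_l)\in\XC\times\YC$, which is the same for every $l$, tends to $1$. By Lemma~\ref{lem:coupling}(c), $u_\xB v_\yB\le2^{-n(R-2\delta)}$ on $\XC\times\YC$.

Consider the product operators
\[
W_\omega=\sqrt{\frac{P(\omega)}{(1+2^{-n\delta})K}}\;A_\omega\ot B_\omega,\qquad
A_\omega=\sum_{l:\,\xB_l\in\XC}\frac{\ket l\bra{\xB_l}}{\sqrt{\alpha_{\xB_l}}},\qquad
B_\omega=\sum_{l:\,\yB_l\in\YC}\frac{\ket l\bra{\yB_l}}{\sqrt{\beta_{\yB_l}}}.
\]
We have $A_\omega^\dagger A_\omega=\sum_{l:\,\xB_l\in\XC}[\xB_l]/\alpha_{\xB_l}$, even if some of the strings coincide, and similarly for $B_\omega$. Hence $E=\sum_\omega W_\omega^\dagger W_\omega$ is diagonal in the basis $\ket{\xB}\ket{\yB}$ and vanishes outside $\XC\times\YC$. For $(\xB,\yB)\in\XC\times\YC$, parts (a) and (b) of Lemma~\ref{lem:coupling} bound its diagonal entry by
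\[
E_{\xB\yB}=\frac{\sum_{l,m}\Pr[\xB_l=\xB,\ \yB_m=\yB]}{(1+2^{-n\delta})K\,\alpha_\xB\beta_\yB}
\le\frac{1+(K-1)u_\xB v_\yB}{1+2^{-n\delta}}\le1 .
\]
Adding the product operators $\sqrt{1-E_{\xB\yB}}\,\ket1\bra\xB\ot\ket1\bra\yB$, for all pairs of strings, completes the $W_\omega$ to the Kraus operators of a separable channel.

It remains to bound the fidelity. If $\jB$ is the label string of $\omega$, then $\rho^{\ot n}\ge[\phi_\jB]$ with $\phi_\jB=\bigotimes_i\phi_{j_i}$. By \eqref{eq:probe}, $\langle\xB_l\,\yB_l|\phi_\jB\rangle=\sqrt{\alpha_{\xB_l}\beta_{\yB_l}}$ for every $l$. Therefore
\[
\bra{\Phi_K}A_\omega\ot B_\omega\ket{\phi_\jB}=\frac{N_\omega}{\sqrt K},\qquad N_\omega=\#\{l:(\xB_l,\yB_l)\in\XC\times\YC\}.
\]
Since $\Ex N_\omega=Kp_n$, Jensen's inequality gives
\[
\fid\ge\sum_\omega\bra{\Phi_K}W_\omega\rho^{\ot n}W_\omega^\dagger\ket{\Phi_K}
\ge\frac{\Ex\,(N_\omega/K)^2}{1+2^{-n\delta}}\ge\frac{p_n^2}{1+2^{-n\delta}}\longrightarrow1 .
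\]
Thus $R-3\delta$ is achievable for every small $\delta>0$.
\end{proof}

\subsection{Capacities of $\NC_s$ and $\MC_d$}

For $\lambda=(1-s,s)$, the left side of \eqref{eq:gap} increases continuously and strictly from $0$ to $2$ as $s$ runs through $[0,1/2]$. Let $s_0\approx0.304$ be the point where it equals $1$. Equivalently, $1-2s_0=s_0^{1-s_0}(1-s_0)^{s_0}$.

\begin{corollary}\label{cor:explicit}
With $c=s^s(1-s)^{1-s}$,
\[
\Qsep(\NC_s)=\Qppt(\NC_s)=
\begin{cases}
\Qone(\NC_s),&0\le s\le s_0,\\[2pt]
\log\Big(\frac12+c+\sqrt{\frac14+c^2}\Big),&s_0<s\le\frac12 .
\end{cases}
\]
For all $d\ge3$,
\[
\Qsep(\MC_d)=\Qppt(\MC_d)=\log\Big(1+\frac1{\sqrt{d-1}}\Big).
\]
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} we only need to evaluate $R$. The case $s\le s_0$ is Proposition~\ref{prop:threshold}. For $s>s_0$ the same proposition gives $\theta<s$, so \eqref{eq:water} reads $2^R=c/\theta=(1-\theta)/(1-2\theta)$. Eliminating $\theta$ shows that $2^R$ is the root larger than $1$ of $x^2-(1+2c)x+c$. The value for $\MC_d$ is the equality case of Lemma~\ref{lem:water}.
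\end{proof}

\section{Two-way quantum capacity}\label{sec:twoway}

\subsection{Channels satisfying the gap condition}

\begin{theorem}\label{thm:collapse}
If $\lambda$ satisfies \eqref{eq:gap}, and in particular for $\NC_s$ with $s\le s_0$, then
\[
\Qone(\OC)=\QC(\OC)=\Qtwo(\OC)=\Qsep(\OC)=\Qppt(\OC)=-\log q,\qquad q=(1-q)^{\lambda_1},
\]
and this value is an exponential strong converse rate for all three classes of protocols. If \eqref{eq:gap} fails, then $\Qsep(\OC)>\Qone(\OC)$.
\end{theorem}

\begin{proof}
Combine \eqref{eq:chain}, \eqref{eq:Q1}, Proposition~\ref{prop:threshold} and Theorem~\ref{thm:main}.
\end{proof}

\subsection{Lower bounds for general $\lambda$}

The next two protocols act on single copies of \eqref{eq:probe}. They try to make the label $j$ public without revealing who held it, which is similar to the classical task of cryptogenography \cite{BJSW}. We take $\pi=1$ and leave $\rho$ unnormalized.

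If Alice and Bob apply diagonal Kraus operators that are both supported on $\operatorname{span}\{\ket0,\ket j\}$, then only $\phi_j$ survives. What remains is a vector $\sqrt x\ket{j0}+\sqrt y\ket{0j}$, and we call this an \emph{outcome with weights $(x,y)$}. It occurs with probability $(x+y)/\Tr\rho$. Copies of a known pure state can be concentrated by LOCC at a rate equal to its entropy of entanglement \cite{BBPS}, here $h(x/(x+y))$. Suppose that an LOCC measurement has, among its publicly known outcomes, ones with weights $(x_i,y_i)$. Repeating it and sorting the copies by outcome gives
\begin{align}
\Big(1+\sum_j\alpha_j\Big)\,\Qtwo(\OC)\ge\sum_if(x_i,y_i).\label{eq:yield}
\end{align}

\begin{theorem}\label{thm:two}
For every platypus channel, $\frac12R(\lambda)\le\Qtwo(\OC)\le R(\lambda)$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, let $t>0$, let $M$ be a nonempty set of labels with $\lambda_j>0$, and put $\ell_M=\sum_{j\in M}\lambda_j$. Choose $\alpha_j=\ell_M\lambda_j/t$ for $j\in M$, and $\alpha_j=0$ otherwise. Bob measures with the Kraus operators
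\[
\sqrt{\lambda_j/\ell_M}\,[0]+[j]\quad(j\in M),\qquad\sum_{j\notin M}[j].
\]
If he obtains $j\in M$, he announces it and Alice tests the projector $[0]+[j]$. Success is an outcome with weights $(\lambda_j^2/t,\lambda_j)$. By \eqref{eq:yield},
\begin{align}
\Big(1+\frac{\ell_M^2}t\Big)\,\Qtwo(\OC)\ge\sum_{j\in M}\lambda_j\,f(\lambda_j/t,1).\label{eq:subset}
\end{align}
This also holds for the empty set.

Now take $t=\theta$, and average \eqref{eq:subset} over a random set $M$ that contains each $j$ independently with probability $1-g_j$. Then $\ell_M$ has mean $\tau$ and variance $\sum_j\lambda_j^2g_j(1-g_j)=\theta\tau$. By Lemma~\ref{lem:water},
\[
\Ex\,\frac{\ell_M^2}\theta=\frac{\tau(\tau+\theta)}\theta=\frac\tau{1-r}\le1 .
\]
For $x\ge1$ we have $f(x,1)=\log x+(1+x)\log(1+1/x)\ge\log x+\log e$. Since $(x-1)\log e\ge\log x$, it follows that $(x-1)f(x,1)\ge x\log x$. Using this with $x=\lambda_j/\theta$,
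\[
2\,\Qtwo(\OC)\ge\sum_{j:\,\lambda_j>\theta}(\lambda_j-\theta)f(\lambda_j/\theta,1)\ge\sum_{j:\,\lambda_j>\theta}\lambda_j\log\frac{\lambda_j}\theta=R(\lambda).\qedhere
\]
\end{proof}

One more round of measurement shows that two-way communication can beat the coherent information already for qutrits.

\begin{proposition}\label{prop:strict}
If $\sqrt{\lambda_2}>\Qone(\OC)$, then $\Qtwo(\OC)>\Qone(\OC)$.
\end{proposition}

\begin{proof}
Write $Q=\Qone(\OC)$, $\kappa=\sqrt{\lambda_2}$ and $y=\lambda_1q/(1-q)$. For small $\epsilon>0$ put $\eta=\epsilon/\kappa$. Take $\alpha_1=y$, $\alpha_2=\epsilon$, and $\alpha_j=0$ for $j\ge3$. Bob measures with the Kraus operators
\[
\sqrt{1-\kappa}\,([0]+[1]),\qquad\sqrt\kappa\,([0]+[1])+[2],\qquad\sum_{j\ge3}[j].
\]
After the first result, Alice tests $[0]+[1]$. After the second, she measures her register, which is supported on $\ket0,\ket1,\ket2$, with the Kraus operators $\sqrt{1-\eta}\,[0]+[1]$ and $\sqrt\eta\,[0]+[2]$. Bob then tests $[0]+[1]$ or $[0]+[2]$, respectively. The three successful outcomes have weights
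\[
(1-\kappa)\,(y,\lambda_1),\qquad\kappa\,\big(y,(1-\eta)\lambda_1\big),\qquad(\kappa\epsilon,\eta\lambda_2)=(\kappa\epsilon,\kappa\epsilon).
\]
Since $y/(y+\lambda_1)=q$, equations \eqref{eq:f}, \eqref{eq:q} and \eqref{eq:Q1} give $f(y,\lambda_1)=(1+y)Q$. The derivative of $f$ in its second argument at this point is $-\log(1-q)=Q/\lambda_1$. Hence \eqref{eq:yield} gives
\begin{align*}
(1+y+\epsilon)\,\Qtwo(\OC)&\ge(1+y)Q-\kappa\eta Q+2\kappa\epsilon+O(\epsilon^2)\\
&=(1+y+\epsilon)Q+2\epsilon(\kappa-Q)+O(\epsilon^2).
\end{align*}
As $\kappa>Q$, the claim follows by taking $\epsilon$ small.
\end{proof}

\begin{corollary}\label{cor:Md}
Let $d\ge3$ and $k=d-1$. Then $\Qtwo(\MC_d)>\Qone(\MC_d)$, and
\[
\max_{m\in\{1,\dots,k\}}\frac{2m}{k+m^2}\le\Qtwo(\MC_d)\le\log\Big(1+\frac1{\sqrt k}\Big),\qquad\Qone(\MC_d)\le\frac{\log d}k .
\]
In particular $1-o(1)\le\sqrt k\,\Qtwo(\MC_d)\le\log e$ as $d\to\infty$.
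\end{corollary}

\begin{proof}
We use the standard bound $h(p)\le2\sqrt{p(1-p)}$, which is strict unless $p\in\{0,\frac12,1\}$. It gives
$f(u,(1-u)/k)\le2\sqrt{u(1-u)/k}\le1/\sqrt k$.
Equality in both steps would need $u=1/2$ and $k=1$. So $\Qone(\MC_d)<1/\sqrt k=\sqrt{\lambda_2}$, and Proposition~\ref{prop:strict} applies.

The lower bound on $\Qtwo$ is \eqref{eq:subset} with $|M|=m$ and $t=1/k$. The upper bound follows from Corollary~\ref{cor:explicit}. Choosing $m=\lceil\sqrt k\rceil$ gives the asymptotic statement.

Finally, if $1-q\ge1/d$, then $\Qone=-\frac1k\log(1-q)\le\frac1k\log d$. Otherwise $\Qone=-\log q<\log(1+1/k)\le\frac1k\log e\le\frac1k\log d$.
\end{proof}

\section{Discussion of the assisted capacities}\label{sec:discussion}

For the qutrit channels with $0<s\le s_0$, and for $\MC_d$ with $d\ge3$, we have shown
\begin{align*}
\Qone(\NC_s)&=\Qtwo(\NC_s)=\Qsep(\NC_s)=\Qppt(\NC_s)<\log\big(1+\sqrt{1-s}\big),\\
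\Qone(\MC_d)&<\Qtwo(\MC_d)\le\Qsep(\MC_d)=\Qppt(\MC_d)=\log\big(1+1/\sqrt{d-1}\big).
\end{align*}
The following table gives rounded values for $\NC_s$.
\begin{center}
\begin{tabular}{l|cccc}
$s$&$0.2$&$0.3$&$0.4$&$0.5$\\\hline
$\Qone(\NC_s)$&$0.893$&$0.833$&$0.767$&$0.694$\\
$\Qsep(\NC_s)=\Qppt(\NC_s)$&$0.893$&$0.833$&$0.786$&$0.772$\\
transposition bound \eqref{eq:old}&$0.922$&$0.877$&$0.827$&$0.772$
\end{tabular}
\end{center}
These results have several consequences.

\begin{itemize}
\item The bound \eqref{eq:old} for $\MC_d$ has an operational meaning. It is the capacity assisted by separable operations, and it is within a factor $\log e+o(1)\approx1.44$ of the two-way capacity for large $d$.

\item The separation between quantum and private capacity in \cite{LLSSS} can now be evaluated exactly in the two-way setting, under the gap condition. The two-way private capacity $\PC_\leftrightarrow(\OC)$ is at least the private capacity, which is $1$ \cite{LLSSS,WZM}. Christandl and M\"uller-Hermes \cite{CM} proved that $\PC_\leftrightarrow(\BC)\le\log x$ whenever $x\SC-\BC$ is completely positive for some entanglement-breaking channel $\SC$. With $U=2[0]-I$, the channel
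\[
\SC(X)=\tfrac12\OC(X)+\tfrac12\OC(UXU)=\bra0X\ket0\sum_j\lambda_j[j]+\sum_j\bra jX\ket j\,[0]
\]
is entanglement-breaking, and $2\SC-\OC$ is completely positive. So $\PC_\leftrightarrow(\OC)=1$. If \eqref{eq:gap} holds and $\lambda_1<1$, then
\[
0<\Qtwo(\OC)=-\log q<1=\PC_\leftrightarrow(\OC).
\]

\item Condition \eqref{eq:cert} is stable under tensor products, with the constants $C$ adding. This follows from submultiplicativity of the diamond norm and unitality of the adjoints. Running the two protocols side by side gives the matching lower bound, so
\[
\Qsep(\OC_\lambda\ot\OC_{\lambda'})=\Qppt(\OC_\lambda\ot\OC_{\lambda'})=R(\lambda)+R(\lambda').
\]
If both vectors satisfy \eqref{eq:gap}, this is also the unassisted and the two-way capacity of the product.

\item Platypus channels can be superadditive with erasure channels when there is no assistance \cite{LLSSS2,WZM}. With separable or PPT assistance this never happens. Let $\EC$ erase an $m$-dimensional input with probability $p$, and let $\ket e$ be its flag. Take $F=I$ and $G=\frac1mI_m\oplus[e]$. Transposition in dimension $m$ has diamond norm $m$, so \eqref{eq:cert} holds for $\EC$ with $C=(1-p)\log m$. This rate is achievable by LOCC \cite{BDS}. Hence
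\[
\Qsep(\OC\ot\EC)=\Qppt(\OC\ot\EC)=R(\lambda)+(1-p)\log m .
\]
Under \eqref{eq:gap} we also get $\Qtwo(\OC\ot\EC)=\Qtwo(\OC)+\Qtwo(\EC)$.
\end{itemize}

\section{Concluding remarks}\label{sec:conclusion}

The coherent information of a platypus channel depends only on $\lambda_1$, and an optimal input uses only $\ket0$ and $\ket1$. With separable or PPT assistance, the input in our optimal protocol uses every label whose weight exceeds the level $\theta$. The gap condition says that there is only one such label. In that case none of the three forms of assistance improves on the single-letter rate.

Two questions about LOCC remain. The first is the exact value of $\Qtwo$ when the gap condition fails; we do not know whether it can reach $R(\lambda)$. The second is the point at which two-way communication starts to beat the coherent information. For $\NC_s$ it does not for $s\le s_0$. By Proposition~\ref{prop:strict} and continuity, it does for all $s$ close enough to $1/2$. Our arguments neither use nor settle the spin alignment conjecture.

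\end{document}
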